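# Marginal Sample Variances Certify Multivariate Monte Carlo Error for Log-Concave Targets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multivariate error assessment in Markov chain Monte Carlo (MCMC) usually relies on an estimate of the asymptotic covariance matrix. Such estimates are costly, and they can be far too small when the chain has not mixed. We show that for log-concave targets the marginal sample variances alone bound the multivariate error. We assume a stationary reversible chain that satisfies the usual one-step overlap condition with known parameters. At every fixed run length, a statistic $U_n$ built from the average marginal sample variance bounds, with high probability, the squared Mahalanobis error per coordinate of the sample mean, up to a constant and a power of $\log(1/U_n)$. The constant is not explicit, but it depends only on the confidence level. It involves neither the dimension nor the mixing time, which may be arbitrarily larger than the run length. The bound extends to Lipschitz observables and to warm starts. A matching lower bound holds in expectation, up to the logarithm, for the proximal sampler and for suitably scaled random walk Metropolis on smooth targets. The proof rests on an anisotropic, finite-time version of the inequality behind the thin-shell theorem of Klartag and Lehec.

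## 1 Introduction

Let $\{X_t\}_{t\ge1}$ be a Markov chain on $\mathbb R^d$ with stationary distribution $\pi$, and suppose that the mean $\theta$ of $\pi$ is estimated by $\bar X_n=n^{-1}\sum_{t=1}^nX_t$. Multivariate output analysis judges the error $\bar X_n-\theta$ against the covariance matrix $\Lambda$ of $\pi$. The standard summary is the effective sample size of Vats et al. (2019),
$$
\mathrm{ESS}=n\,(\det\Lambda/\det\Sigma)^{1/d},
$$
where $\Sigma$ is the asymptotic covariance matrix of $\sqrt n(\bar X_n-\theta)$.

Underestimating $\Sigma$ makes a poor simulation look reliable. For reversible chains, the initial sequence estimators of Geyer (1992) and Dai and Jones (2017) guard against this asymptotically, and Berg and Song (2023) obtain a consistent estimator from related shape constraints. The multivariate versions are slow. Banerjee and Vats (2024) therefore spend their effort on the $d$ marginal variances and take the correlations from a cheap batch-means estimate. Their estimator is asymptotically conservative and performs well in their experiments.

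Their construction raises a basic question: how much of the multivariate error is already determined by marginal information? There is also a gap in the guarantees. They describe a fixed chain as $n\to\infty$, whereas underestimation is most dangerous in a run that is too short for the chain at hand.

Existing finite-sample results need further input. Pengel et al. (2024) treat high-dimensional output analysis under quantitative drift and minorization conditions. Kook and Zhang (2024) estimate means and covariances given a spectral gap. Combining conductance arguments (Lovász, 1999; Andrieu et al., 2024) with isoperimetry (Klartag, 2023) gives bounds in terms of the largest eigenvalue of $\Lambda$, which a short run does not reveal. Stein discrepancies (Gorham and Mackey, 2015) use gradients and target-dependent constants, and the bounds of Biswas et al. (2019) require coupled chains.

We show that for log-concave targets no mixing rate and no cross-covariance is needed. For example, consider stationary random walk Metropolis with proposal variance $\sigma^2\le1/(Ld)$, where $\nabla\log\pi$ is $L$-Lipschitz. If $s_n^2$ is the average of the $d$ marginal sample variances, then with probability at least $1-\alpha$,
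$$
\frac1d(\bar X_n-\theta)^\top\Lambda^{-1}(\bar X_n-\theta)\le C_\alpha\,u\,\log^\beta(e+1/u),\qquad u=\frac{1+s_n^2/\sigma^2}{n}.
$$
Here $\beta$ is universal and $C_\alpha$ depends only on $\alpha$. The expected left side is also at least a universal multiple of $\mathbf Eu$.

The form of $u$ recalls the rule of thumb that a random walk needs $(\text{length scale}/\text{step size})^2$ steps per independent draw (MacKay, 2003). That rule uses the largest length scale of the target. The theorem says that the *average* length scale *observed in the run* is enough, even if the run has not crossed the target in some directions.

Section 2 describes the setting, Section 3 states the results, and Section 4 applies them to three samplers. The proofs are in the appendices.

## 2 Marginal and Multivariate Error

### 2.1 Setting

**Assumption 1.** The target $\pi$ has a log-concave density on $\mathbb R^d$. Its mean is $\theta$, and its covariance matrix $\Lambda$ has eigenvalues $\lambda_1,\dots,\lambda_d$.

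**Assumption 2.** The kernel $P$ is $\pi$-reversible. There are $\delta>0$ and $\varepsilon\in(0,1]$ such that, for all $x,x'$ in a set $\mathcal X$ of full $\pi$-measure,
$$
|x-x'|\le\delta\quad\Longrightarrow\quad\|P(x,\cdot)-P(x',\cdot)\|_{\rm TV}\le1-\varepsilon .
$$

Assumption 2 is the local condition used in conductance arguments. By itself it gives no bound on the mixing time. The chain is stationary unless we say otherwise. The letters $c$ and $C$ denote positive universal constants that may change from line to line.

Call $g:\mathbb R^d\to\mathbb R^p$ *standardized* if $|g(x)-g(x')|\le|\Lambda^{-1/2}(x-x')|$ for all $x,x'$. The dimension $p$ is arbitrary. The error of $\bar g_n=n^{-1}\sum_tg(X_t)$ is measured by
$$
e_n(g)=\frac1d\,|\bar g_n-\mathbf E_\pi g|^2 .
$$
The main example is $g_0(x)=\Lambda^{-1/2}x$, for which $e_n(g_0)$ is the squared Mahalanobis error per coordinate. Independent sampling gives $\mathbf Ee_n(g_0)=1/n$, so $1/\mathbf Ee_n(g_0)$ is a finite-sample effective sample size.

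### 2.2 The autoregressive benchmark

Dai and Jones (2017) and Banerjee and Vats (2024) test their estimators on $X_t=\Phi X_{t-1}+\xi_t$, with $\Phi$ symmetric and $\xi_t$ independent $\mathrm N(0,I)$. Here $\Lambda=(I-\Phi^2)^{-1}$ and the lag-$i$ auto-covariance is $\zeta_i=\Phi^i\Lambda$. Hence $\operatorname{tr}(\Lambda^{-1}\zeta_i)=\operatorname{tr}(\zeta_i-\zeta_{i+2})$, and
$$
\mathbf Ee_n(g_0)=\frac1{dn^2}\sum_{s,t=1}^n\operatorname{tr}\big(\zeta_{|s-t|}-\zeta_{|s-t|+2}\big).
$$
The left side depends on the whole correlation structure. The right side involves only marginal mean squared displacements, at lags up to $n+1$. The next section replaces this Gaussian identity by inequalities that hold for every log-concave target.

## 3 A Marginal Certificate

Define
$$
s_n^2=\frac1{nd}\sum_{t=1}^n|X_t-\bar X_n|^2,\qquad U_n=\frac{1+s_n^2/\delta^2}{\varepsilon n}.
$$
The statistic $U_n$ can be computed in one pass, in $\mathcal O(nd)$ time and $\mathcal O(d)$ memory. For a universal constant $\beta$, fixed in Appendix B.3, let
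$$
\omega(u)=u\,\{1+\log^+\min(d,1/u)\}^\beta .
$$
Then $\omega(u)\ge u$, and
$$
\omega(u)\le CK\,\omega(v)\qquad\text{whenever }u\le Kv\text{ and }K\ge1. \tag{1}
$$

For lower bounds we use one more condition.

**Assumption 3.** The operator $P$ is positive semi-definite on $L^2(\pi)$, and $\mathbf E\langle v,X_2-X_1\rangle^2\le\Delta^2$ for every unit vector $v$.

**Theorem 1.** *Let Assumptions 1 and 2 hold, let $n\ge1$, and let $g$ be standardized.*

*(a) For each $\alpha\in(0,1)$ there is a constant $C_\alpha$, depending only on $\alpha$, such that*
$$
\Pr\{e_n(g)\le C_\alpha\,\omega(U_n)\}\ge1-\alpha .
$$

*(b) $\mathbf Ee_n(g)\le C\,\omega(\mathbf EU_n)$.*

*(c) If Assumption 3 also holds, then*
$$
\mathbf EU_n\le\frac8\varepsilon\Big(1+\frac{\Delta^2}{\delta^2}\Big)\mathbf Ee_n(g_0).
$$

*If $-\log\pi(x)-x^\top\Lambda^{-1}x/(2\kappa)$ is convex for some $\kappa\ge1$, then $\omega(u)$ may be replaced by $\kappa^2u$ in (a) and (b).*

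*Proof.* See Appendix B.6. ∎

The last sentence applies with $\kappa=1$ to every Gaussian target, however ill-conditioned.

Theorem 1 holds because the error and the statistic are governed by the same deterministic quantity. Let
$$
k(T)=\sum_{j=1}^d\frac{\lambda_j}{\lambda_j+T},\qquad u_n=\frac1{\varepsilon n}+\frac{k(\varepsilon n\delta^2)}{d}.
$$
The function $k(T)$ is a soft count of the principal directions whose variance exceeds $T$.

**Theorem 2.** *Under Assumptions 1 and 2, every standardized $g$ satisfies $\mathbf Ee_n(g)\le C\,\omega(u_n)$. If Assumption 3 also holds, then*
$$
\mathbf Ee_n(g_0)\ge\max\Big\{\frac1{8n},\ \frac{k(n\Delta^2)}{4d}\Big\}.
$$

*Proof.* See Appendix B.4. ∎

**Theorem 3.** *Under Assumptions 1 and 2, for each $\alpha\in(0,1)$ there is $c_\alpha>0$, depending only on $\alpha$, such that $\Pr\{U_n\ge c_\alpha u_n\}\ge1-\alpha$ for every $n\ge1$.*

*Proof.* See Appendix B.5. ∎

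Theorem 2 says that directions the chain has not yet crossed cannot spoil many of the others. Theorem 3 says that they cannot hide, since they add to the observed sample variance.

The geometric fact behind Theorem 2 involves no Markov chain. For $f\in L^2(\pi)$, define
$$
\mathcal R_T(f)=\sup_{\varphi\text{ Lipschitz}}\big\{2\mathbf E_\pi(f\varphi)-\mathbf E_\pi\varphi^2-T\,\mathbf E_\pi|\nabla\varphi|^2\big\}.
$$
For vector-valued $f$, sum over the components.

**Proposition 1.** *Under Assumption 1, for every standardized $g$ and every $T>0$,*
$$
\mathcal R_T(g-\mathbf E_\pi g)\le C\,d\,\omega\big(k(T)/d\big).
$$

*Proof.* See Appendix B.3. ∎

**Remark 1.** Take $\Lambda=I$ and $g=g_0$, multiply by $T$, and let $T\to\infty$. Proposition 1 then becomes the $H^{-1}$ inequality from which Klartag and Lehec (2025b) deduce the thin-shell conjecture. In that case they have no logarithm, and we claim no improvement. What is needed here, and is to our knowledge new, is the statement for arbitrary $\Lambda$ and finite $T$, with the whole spectrum of $\Lambda$ in place of its largest eigenvalue.

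**Corollary 1.** *Under Assumptions 1 and 2, $\Sigma$ is finite and, with $\bar\lambda=\operatorname{tr}\Lambda/d$,*
$$
\mathrm{ESS}\ge\frac{c\,\varepsilon n}{1+(1+\log d)^\beta\,\bar\lambda/\delta^2}.
$$

*Proof.* See Appendix B.6. ∎

**Remark 2.** The results are informative before mixing. Suppose that $\lambda_2,\dots,\lambda_d\le1$ and that $\lambda_1$ is arbitrary. Then $u_n\le1/d+(1+\delta^{-2})/(\varepsilon n)$, whatever the value of $\lambda_1$. Under Assumption 3, the relaxation time is at least $2\lambda_1/\Delta^2$.

**Remark 3.** Suppose that the law of $X_1$ has density at most $K$ with respect to $\pi$. The law of the path then has density at most $K$ with respect to the stationary law, so Theorem 1(a) holds with $C_{\alpha/K}$ in place of $C_\alpha$.

## 4 Examples

### 4.1 Random walk Metropolis

Let $-\log\pi$ be convex with an $L$-Lipschitz gradient, and use $\mathrm N(x,\sigma^2I)$ proposals with $\sigma^2\le1/(Ld)$. Andrieu et al. (2024) show that the acceptance probability from every state is at least $a_0=\frac12e^{-L\sigma^2d/2}>0.3$, and that
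$$
\|P(x,\cdot)-P(x',\cdot)\|_{\rm TV}\le1-a_0+\frac{|x-x'|}{2\sigma}.
$$
Assumption 2 therefore holds with $\delta=\sigma/4$ and $\varepsilon=1/6$. The kernel is positive semi-definite (Baxendale, 2005), so Assumption 3 holds with $\Delta=\sigma$. This gives the statement in the introduction. A fixed preconditioner is handled by a linear change of variables.

### 4.2 The proximal sampler

The sampler of Lee et al. (2021) draws $Y\sim\mathrm N(X_t,sI)$ and then draws $X_{t+1}$ from the conditional law of $X\sim\pi$ given $Y$. It is reversible and positive semi-definite. The Gaussian step gives Assumption 2 with $\delta=\sqrt s$ and $\varepsilon=1/2$. Also,
$$
\mathbf E\langle v,X_2-X_1\rangle^2=2\,\mathbf E\operatorname{Var}(\langle v,X\rangle\mid Y)\le2s
$$
for unit $v$. Hence, for every log-concave $\pi$, every $s$ and every $n$,
$$
\frac1{48}\,\mathbf EU_n\le\mathbf Ee_n(g_0)\le C\,\omega(\mathbf EU_n).
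$$
No smoothness is needed, so uniform distributions on convex bodies are included.

Log-concavity cannot be dropped. Let the coordinates be independent with law $\frac12\mathrm N(-m,1)+\frac12\mathrm N(m,1)$, and take $s=1$. As $m\to\infty$ with $n$ fixed, each coordinate stays in its initial mode. Then $e_n(g_0)\to1$, while $U_n$ converges in law to a variable with mean at most $4/n$.

### 4.3 Vector autoregressive process

In Section 2.2, suppose that the eigenvalues of $\Phi$ lie in $[0,1)$. Assumptions 2 and 3 hold with $\delta=1$, $\varepsilon=1/2$ and $\Delta^2=2$, and we may take $\kappa=1$. Thus $\mathbf Ee_n(g_0)$ is within universal constant factors of $(1+\mathbf Es_n^2)/n$, uniformly in $n$, $d$ and $\Phi$.

Some condition on the starting law is necessary. Take $d=1$, start $m$ standard deviations from the mean, and let $\Phi\uparrow1$ with $n$ fixed. Then $e_n(g_0)\to m^2$, while $U_n$ converges to a law that does not depend on $m$.

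## 5 Discussion

For the samplers of Section 4, marginal sample variances determine the size of the multivariate Monte Carlo error at every run length, up to a logarithmic factor. Correlations are still needed to estimate $\Sigma$ or to draw a confidence ellipsoid, and we do neither.

The results have limits. The constants are not numerically calibrated, and our proof gives only $C_\alpha\le e^{C/\alpha}$. Theorem 1 concerns a fixed $n$, so repeated inspection requires a union bound. Random-scan Gibbs samplers do not satisfy Assumption 2, and kernels with overlap only on a high-probability set are not covered. We do not know whether the logarithm in $\omega$ can be removed for all log-concave targets.

## Appendix A: Results Used

**(A1) Brascamp–Lieb inequality** (Brascamp and Lieb, 1976). If $\mu$ has density $e^{-V}$ and $V(x)-t|x|^2/2$ is convex, then $\operatorname{Var}_\mu\varphi\le t^{-1}\mathbf E_\mu|\nabla\varphi|^2$ for Lipschitz $\varphi$.

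**(A2) Slicing theorem** (Klartag and Lehec, 2025a, building on Guan, 2024). A log-concave density on $\mathbb R^m$ with covariance matrix $W$ is bounded by $C^m(\det W)^{-1/2}$. Its differential entropy is therefore at least $\frac12\log\det W-Cm$. The entropy formulation is from Bobkov and Madiman (2011).

**(A3) Stochastic localization** (Eldan, 2013; Lee and Vempala, 2017). Let $\nu$ be a compactly supported log-concave law on $\mathbb R^d$ with mean zero and identity covariance. There is a process of probability measures
$$
\nu_t(dy)\propto e^{\langle c_t,y\rangle-t|y|^2/2}\,\nu(dy),\qquad\nu_0=\nu,
$$
and a Brownian motion $B_t$ such that, for bounded measurable $f$,
$$
d\,\mathbf E_tf=\langle\operatorname{Cov}_t(y,f),dB_t\rangle .
$$
The subscript $t$ refers to $\nu_t$.

Let $A_t$ be the covariance matrix of $\nu_t$, with eigenvalues $a_1(t)\ge\dots\ge a_d(t)$, and let $\tau_r=\inf\{t:a_r(t)\ge3\}$. Klartag and Lehec (2025b), extending the method of Guan (2024), prove that there is a universal $\gamma>0$ such that
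$$
\Pr(\tau_r\le t)\le C\,\frac dr\,\exp(-t^{-\gamma}),\qquad t>0,\quad1\le r\le d. \tag{2}
$$

**(A4) Singular values** (Bhatia, 1997). Write $\sigma_1\ge\sigma_2\ge\cdots$ for singular values. If $\rho_1\ge\rho_2\ge\cdots\ge0$ and $\prod_{r\le m}\sigma_r\le\prod_{r\le m}\rho_r$ for every $m$, then $\sum_{r\le m}\sigma_r^2\le\sum_{r\le m}\rho_r^2$ for every $m$. The quantity $\|Z\|_{(m)}=\{\sum_{r\le m}\sigma_r(Z)^2\}^{1/2}$ is a norm, and $\operatorname{tr}(Z^\top Z')\le\sum_r\sigma_r(Z)\sigma_r(Z')$.

We also use the following standard bound. Suppose that $\dot Z_t=D_tZ_t$, where $D_t$ is symmetric with eigenvalues $b_1(t)\ge b_2(t)\ge\cdots$. Then
$$
\prod_{r\le m}\sigma_r(Z_t)\le\exp\Big\{\int_s^t\sum_{r\le m}b_r(v)\,dv\Big\}\prod_{r\le m}\sigma_r(Z_s). \tag{3}
$$
It follows from Grönwall's inequality applied to the $m$th exterior power of $Z_t$. That power solves a linear equation whose coefficient is symmetric with top eigenvalue $\sum_{r\le m}b_r$.

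## Appendix B: Theoretical Results

### B.1 From overlap to gradients

Write $\|\cdot\|$ for the $L^2(\pi)$ norm, and let
$$
\mathcal E(\psi)=\langle\psi,(I-P)\psi\rangle=\tfrac12\mathbf E\{\psi(X_2)-\psi(X_1)\}^2 .
$$
Conductance arguments (Lovász, 1999) turn overlap into a bound on the spectral gap. We need a comparison for each individual function. The function $r$ below acts as a pointwise gradient in the sense of Hajłasz (1996).

**Lemma 1.** *Let $\pi$ have a density and let Assumption 2 hold. For every bounded measurable $\psi$ there is a bounded Lipschitz $\varphi$ with*
$$
\|\psi-\varphi\|^2+\delta^2\|\nabla\varphi\|^2\le\frac{102}{\varepsilon}\,\mathcal E(\psi).
$$

*Proof.* Define
$$
r(x)^2=\frac3\varepsilon\int\{\psi(x')-\psi(x)\}^2P(x,dx'),\qquad I_x=[\psi(x)-r(x),\,\psi(x)+r(x)].
$$
By Chebyshev's inequality, $P(x,\{\psi\notin I_x\})\le\varepsilon/3$. If $I_x$ and $I_{x'}$ are disjoint, the two transition laws are therefore at distance at least $1-2\varepsilon/3$. For $x,x'\in\mathcal X$ this forces $|x-x'|>\delta$.

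Choose $R\ge\sup(|\psi|+r)$, and set
$$
\mathcal X_s=\{x\in\mathcal X:\psi(x)-r(x)>s\},\qquad\chi_s(x)=\{1-2\operatorname{dist}(x,\mathcal X_s)/\delta\}_+,
$$
with $\chi_s=0$ if $\mathcal X_s$ is empty. The function
$$
\varphi(x)=-R+\int_{-R}^R\chi_s(x)\,ds
$$
is bounded and Lipschitz.

Fix $x\in\mathcal X$. If $s<\psi(x)-r(x)$, then $\chi_s(x)=1$, which is the maximum of $\chi_s$. If $s\ge\psi(x)+r(x)$, then $\operatorname{dist}(x,\mathcal X_s)\ge\delta$, so $\chi_s$ vanishes within distance $\delta/2$ of $x$. The remaining values of $s$ form an interval of length $2r(x)$. Hence $|\varphi(x)-\psi(x)|\le r(x)$, and
$$
\varphi(x+v)-\varphi(x)\le4r(x)|v|/\delta\qquad\text{for }|v|\le\delta/2 .
$$
Thus $\delta|\nabla\varphi|\le4r$ holds $\pi$-almost everywhere. The left side of the lemma is at most $17\|r\|^2=102\,\mathcal E(\psi)/\varepsilon$. ∎

**Lemma 2.** *Under the same conditions, let $f$ be square integrable with values in $\mathbb R^p$ or $\ell^2$, and let $T=\varepsilon n\delta^2$. Then*
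$$
\mathbf E|\bar f_n|^2\le C\Big\{\frac{\|f\|^2}{\varepsilon n}+\mathcal R_T(f)\Big\}.
$$

*Proof.* It suffices to treat scalar $f$. Since $\mathbf E\bar f_n^2\le\|f\|^2$, we may assume $\varepsilon n\ge1$. By the spectral theorem, $\mathbf E\bar f_n^2=\langle f,v_n(P)f\rangle$, where
$$
v_n(z)=\frac1{n^2}\sum_{s,t=1}^nz^{|s-t|}=\frac{1+z}{n(1-z)}-\frac{2z(1-z^n)}{n^2(1-z)^2}.
$$
On $[-1,1]$ we have $v_n(z)\le\min[1,\,4/\{n(1-z)\}]\le5/\{1+n(1-z)\}$. Therefore
$$
\mathbf E\bar f_n^2\le5\sup_{\psi\text{ bounded}}\big\{2\langle f,\psi\rangle-\|\psi\|^2-n\mathcal E(\psi)\big\}.
$$
Given $\psi$, take $\varphi$ from Lemma 1. Since $\|\varphi\|^2\le2\|\psi\|^2+2\varepsilon n\|\psi-\varphi\|^2$,
$$
\|\psi\|^2+n\mathcal E(\psi)\ge\tfrac1{306}\big\{\|\varphi\|^2+T\|\nabla\varphi\|^2+\varepsilon n\|\psi-\varphi\|^2\big\}.
$$
Write $\langle f,\psi\rangle=\langle f,\varphi\rangle+\langle f,\psi-\varphi\rangle$ and maximize over $\varphi$ and $\psi-\varphi$ separately. The supremum is at most $306\{\mathcal R_T(f)+\|f\|^2/(\varepsilon n)\}$. ∎

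### B.2 Strongly log-concave targets

For a Lipschitz map $\varphi:\mathbb R^d\to\mathbb R^p$ and a law $\mu$, write
$$
N_\mu(\varphi)^2=\mathbf E_\mu|\varphi|^2+T\,\mathbf E_\mu\|\nabla\varphi\|_{\rm F}^2 .
$$
Optimizing over the scale of $\varphi$ shows that $\mathcal R_T(g-\mathbf E_\pi g)\le M$ is equivalent to
$$
\operatorname{tr}\operatorname{Cov}_\pi(g,\varphi)\le\sqrt M\,N_\pi(\varphi)\quad\text{for all such }\varphi .
$$

**Lemma 3.** *Let $H$ be positive definite. Suppose that $\mu$ has density $e^{-V}$, that $V(x)-x^\top Hx/2$ is convex, and that $|g(x)-g(x')|\le|H^{1/2}(x-x')|$. Then*
$$
\operatorname{tr}\operatorname{Cov}_\mu(g,\varphi)\le\{\operatorname{tr}(I+TH)^{-1}\}^{1/2}N_\mu(\varphi).
$$

*Proof.* We may assume that $g$ and $V$ are smooth and that $\nabla^2V$ is bounded. Indeed, mollify $g$, and replace the convex part of $V$ by its mollified Moreau envelopes. The resulting densities converge almost everywhere under a common Gaussian bound, so both sides of the inequality converge. We may also assume $\mathbf E_\mu g=0$.

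Let $Z_t$ solve $dZ_t=-\nabla V(Z_t)\,dt+\sqrt2\,dB_t$ with $Z_0\sim\mu$, and let $e^{-t\mathcal L}$ be its semigroup. The derivative $J_t$ of $Z_t$ with respect to its starting point satisfies $\dot J_t=-\nabla^2V(Z_t)J_t$ and $J_0=I$. Since $\nabla^2V\succeq H$,
$$
\frac d{dt}\|J_t\|_{\rm F}^2\le-2\|H^{1/2}J_t\|_{\rm F}^2 .
$$
The ordered eigenvalues of $-\nabla^2V$ are at most those of $-H$. So (3) and (A4) give $\|J_t\|_{\rm F}^2\le\operatorname{tr}e^{-2tH}$.

The chain rule and Jensen's inequality give $\mathbf E_\mu\|\nabla e^{-s\mathcal L}g\|_{\rm F}^2\le\mathbf E\|H^{1/2}J_s\|_{\rm F}^2$. Therefore
$$
\mathbf E_\mu\langle g,e^{-2t\mathcal L}g\rangle=2\int_t^\infty\mathbf E_\mu\|\nabla e^{-s\mathcal L}g\|_{\rm F}^2\,ds\le\mathbf E\|J_t\|_{\rm F}^2\le\operatorname{tr}e^{-2tH}.
$$
Replace $2t$ by $t$ and integrate against $T^{-1}e^{-t/T}dt$. This gives
$$
\mathbf E_\mu\langle g,(I+T\mathcal L)^{-1}g\rangle\le\operatorname{tr}(I+TH)^{-1}.
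$$
Since $N_\mu(\varphi)^2$ is the quadratic form of $I+T\mathcal L$, the Cauchy–Schwarz inequality completes the proof. ∎

### B.3 Proof of Proposition 1

The martingale in Step 1 is an adjoint form of the parallel coupling of Klartag and Lehec (2025b), adapted to nonlinear $g$. The use of exterior powers together with (2) in Step 2 also follows their paper. Step 3 brings in the anisotropy through Lemma 3.

Fix a Lipschitz $\varphi:\mathbb R^d\to\mathbb R^p$ and write $k=k(T)$. We may assume that $\pi$ has compact support. Indeed, if $\pi$ is conditioned on a ball whose radius tends to infinity, then its covariance, the Lipschitz constant of $g$ in the corresponding norm, and all the integrals below converge.

Apply (A3) to the law $\nu$ of $y=\Lambda^{-1/2}(x-\theta)$. We regard $\nu_t$ also as a law for $x$, and gradients of $\varphi$ are always taken in $x$.

*Step 1: a martingale.* Define the $d\times p$ matrices
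$$
\Gamma_t=\operatorname{Cov}_t(y,g),\qquad\Psi_t=\operatorname{Cov}_t(y,\varphi),
$$
and let $G_t$ solve $\dot G_t=A_tG_t+\Gamma_t$ with $G_0=0$. By Itô's formula,
$$
d\Psi_t=-A_t\Psi_t\,dt+d(\text{martingale}),
$$
$$
d\operatorname{tr}\operatorname{Cov}_t(g,\varphi)=-\operatorname{tr}(\Gamma_t^\top\Psi_t)\,dt+d(\text{martingale}).
$$
The drifts in $\operatorname{tr}\operatorname{Cov}_t(g,\varphi)+\operatorname{tr}(G_t^\top\Psi_t)$ cancel. This process is bounded on $[0,1]$ by compactness of the support, so
$$
\operatorname{tr}\operatorname{Cov}_\pi(g,\varphi)=\mathbf E\big\{\operatorname{tr}\operatorname{Cov}_1(g,\varphi)+\operatorname{tr}(G_1^\top\Psi_1)\big\}. \tag{4}
$$

*Step 2: the singular values of $G_1$.* The map $g$ is 1-Lipschitz in $y$. By (A1), $A_t\preceq I/t$ and $\operatorname{Cov}_t(g)\preceq I/t$. Hence $\Gamma_t=t^{-1/2}A_t^{1/2}O_t$ for some matrix $O_t$ of operator norm at most one.

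Let $\bar\tau_r=\min(\tau_r,1)$, which is nondecreasing in $r$. We have $a_r(t)\le3$ before $\bar\tau_r$ and $a_r(t)\le1/t$ afterwards. So for $t\le1$,
$$
a_r(t)\le\frac3{\bar\tau_r},\qquad\exp\int_0^1a_r(v)\,dv\le\frac{e^3}{\bar\tau_r}.
$$
Write $G_1=\int_0^1M_{t,1}\Gamma_t\,dt$, where $M_{t,1}$ is the propagator from time $t$ to time $1$ of the equation $\dot M=AM$. By (3), for every $m\le d$,
$$
\prod_{r\le m}\sigma_r(M_{t,1}\Gamma_t)\le\prod_{r\le m}\big(\sqrt3\,e^3\,t^{-1/2}\,\bar\tau_r^{-3/2}\big).
$$
By (A4) and the triangle inequality, and because $t^{-1/2}$ is integrable on $[0,1]$,
$$
\|G_1\|_{(m)}^2\le C\sum_{r\le m}\bar\tau_r^{-3}.
$$

Set $\beta=3/\gamma$. Integrating the tail bound (2) gives $\mathbf E\bar\tau_r^{-3}\le C\{1+\log(d/r)\}^\beta$. Now use $\log(d/r)=\log(d/m)+\log(m/r)$ and $\sum_{r\le m}\log^\beta(m/r)\le Cm$. With $m=\lceil k\rceil\le d$ and $\rho^2=\|G_1\|_{(m)}^2/m$, we obtain
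$$
\mathbf E\rho^2\le C\{1+\log(d/m)\}^\beta\le C\{1+\log\min(d,d/k)\}^\beta. \tag{5}
$$

*Step 3: the terminal measure.* As a law for $x$, the measure $\nu_1$ satisfies Lemma 3 with $H=\Lambda^{-1}$, and $\operatorname{tr}(I+T\Lambda^{-1})^{-1}=k$. Write $N_1=N_{\nu_1}(\varphi)$. Then
$$
\operatorname{tr}\operatorname{Cov}_1(g,\varphi)\le\sqrt k\,N_1 .
$$
Lemma 3 also applies to $O^\top y$ for every $d\times p$ matrix $O$ of operator norm at most one. Taking the supremum over $O$ gives
$$
\sum_r\sigma_r(\Psi_1)\le\sqrt k\,N_1 .
$$
Since $A_1\preceq I$, we also have $\|\Psi_1\|_{\rm F}\le N_1$. Together these give $\|\Psi_1\|_{\rm F}\le\min(1,\sqrt k)\,N_1$.

Split the trace inequality in (A4) at the index $m$. Because $\sigma_r(G_1)\le\rho$ for $r>m$ and $m\min(1,k)\le2k$,
$$
\operatorname{tr}(G_1^\top\Psi_1)\le\sqrt m\,\rho\,\|\Psi_1\|_{\rm F}+\rho\sum_r\sigma_r(\Psi_1)\le3\rho\sqrt k\,N_1 .
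$$
Finally, $\mathbf EN_1^2=N_\pi(\varphi)^2$ by the martingale property of $\nu_t$. By (4) and the Cauchy–Schwarz inequality,
$$
\operatorname{tr}\operatorname{Cov}_\pi(g,\varphi)\le\{k\,\mathbf E(1+3\rho)^2\}^{1/2}N_\pi(\varphi).
$$
The proposition follows from (5). ∎

### B.4 Proof of Theorem 2

For standardized $g$ and independent $X,X'\sim\pi$,
$$
\|g-\mathbf E_\pi g\|^2=\tfrac12\mathbf E|g(X)-g(X')|^2\le d .
$$
Lemma 2 and Proposition 1, with $T=\varepsilon n\delta^2$, give
$$
\mathbf Ee_n(g)\le C\Big\{\frac1{\varepsilon n}+\omega\big(k(T)/d\big)\Big\}. \tag{6}
$$
By (1), this is at most $C\omega(u_n)$.

For the lower bound, let $z\in[0,1]$ and $m=\lfloor n/2\rfloor+1$. Using $1-z^m\ge m(1-z)/\{1+m(1-z)\}$,
$$
v_n(z)\ge\frac1{2n}\sum_{i<m}z^i\ge\frac1{4\{1+n(1-z)\}}.
$$
Let $y_j$ be the centered, unit-variance coordinate along the $j$th eigenvector of $\Lambda$. Assumption 3 gives $\mathcal E(y_j)\le\min(1,\Delta^2/\lambda_j)$. Jensen's inequality for the spectral measure of $y_j$ yields
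$$
\langle y_j,v_n(P)y_j\rangle\ge\frac1{4\{1+n\mathcal E(y_j)\}}\ge\max\Big\{\frac1{8n},\ \frac{\lambda_j}{4(\lambda_j+n\Delta^2)}\Big\}.
$$
Averaging over $j$ completes the proof. ∎

### B.5 Proof of Theorem 3

We first show that a Gaussian observation cannot locate a log-concave vector much more precisely than it locates a Gaussian vector with the same covariance. For isotropic laws, lower bounds on the posterior variance are central to Klartag and Lehec (2025a) and Bizeul (2025). We derive an anisotropic version from the slicing theorem.

**Lemma 4.** *Let Assumption 1 hold. Let $X\sim\pi$ and $Y=X+\sqrt s\,Z$, with $Z$ an independent standard normal vector. Let $X'$ be a conditionally independent copy of $X$ given $Y$. Then, for $\eta\in(0,1)$,*
$$
\Pr\big\{|X-X'|^2<\eta\,s\,k(s)/8\big\}\le\frac C{\log(1/\eta)}.
$$

*Proof.* After rescaling and rotating, assume that $s=1$ and that $\Lambda$ is diagonal. Put $k_*=\sum_j\min(\lambda_j,1)\ge k(1)$. Partition the coordinates into blocks
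$$
\mathcal B_0=\{j:\lambda_j\ge1\},\qquad\mathcal B_l=\{j:2^{-l}\le\lambda_j<2^{1-l}\},\quad l\ge1.
$$
Let $w_l=2^{-l}|\mathcal B_l|$, so that $\sum_lw_l\ge k_*/2$. Call a block *large* if $|\mathcal B_l|\ge k_*/8$. The other blocks have total weight at most $k_*/4$, so the large blocks have total weight at least $k_*/4$.

Write $X_{[l]}$ for the coordinates in $\mathcal B_l$, and $Y_+$ for the coordinates of $Y$ outside $\mathcal B_0$. Let $h$ denote differential entropy and $I$ mutual information. The Gaussian maximum entropy bound gives
$$
I(X;Y_+)\le\tfrac12\sum_{j\notin\mathcal B_0}\log(1+\lambda_j)\le k_*/2 .
$$
Fix a large block, with $m=|\mathcal B_l|$ and $v=2^{-l}$. We claim that
$$
h(X_{[l]}\mid Y)\ge\frac m2\log v-Cm. \tag{7}
$$

If $l\ge1$, conditioning also on $X_{[0]}$ gives
$$
h(X_{[l]}\mid Y)\ge h(X_{[l]}\mid X_{[0]},Y_+)\ge h(X_{[l]},X_{[0]})-h(X_{[0]})-I(X;Y_+).
$$
Marginals of $\pi$ are log-concave. Bound the first entropy on the right from below by (A2), and the second from above by the Gaussian entropy. The terms $\log\lambda_j$ with $j\in\mathcal B_0$ cancel. Since $|\mathcal B_0|\le k_*\le8m$, we obtain (7).

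If $l=0$, the chain rule gives
$$
I(X_{[0]};Y)\le I(X;Y_+)+\tfrac12\sum_{j\in\mathcal B_0}\log(1+\lambda_j).
$$
Subtract this from the bound (A2) for $h(X_{[0]})$. Since $\lambda_j/(1+\lambda_j)\ge1/2$ on $\mathcal B_0$, we again obtain (7).

Now let $D=X_{[l]}-X'_{[l]}$. Then $h(D)\ge h(D\mid X',Y)=h(X_{[l]}\mid Y)$. Moreover,
$$
\mathbf E|D|^2=2\sum_{j\in\mathcal B_l}\mathbf E\operatorname{Var}(X_j\mid Y)\le2\sum_{j\in\mathcal B_l}\min(\lambda_j,1)\le4mv .
$$
Let $F_l$ be the event $\{|D|^2\le\eta mv\}$, and let $q$ be the density of $\frac12\mathrm N(0,\eta vI)+\frac12\mathrm N(0,vI)$. Bound $q$ from below by its first component on $F_l$ and by its second component elsewhere. This gives
$$
h(D)\le-\mathbf E\log q(D)\le\frac m2\log v+Cm-\frac m2\Pr(F_l)\log(1/\eta).
$$
Comparing with (7) shows that $\Pr(F_l)\le C/\log(1/\eta)$ for every large block.

By Markov's inequality, outside an event of probability $2C/\log(1/\eta)$, the large blocks on which $F_l$ fails carry at least half the weight of all large blocks. In that case $|X-X'|^2\ge\eta k_*/8$. ∎

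*Proof of Theorem 3.* Let $T=\varepsilon n\delta^2$, and let $a\in(0,1)$ be chosen below. If $\varepsilon n<1/a$, then $U_n\ge1/(\varepsilon n)>a$. Since $k(T)\le d$, it follows that $U_n\ge au_n/2$. So assume $\varepsilon n\ge1/a$, and set
$$
s=aT,\qquad\eta=e^{-1/a},\qquad\varrho^2=a^2\eta\,T\,k(T).
$$

Let $X,Y,X'$ be as in Lemma 4. The conditional law of $X$ given $Y$ satisfies (A1) with $t=1/s$. Conditioning on $Y$ therefore shows that, for scalar $f$ and Lipschitz $\varphi$,
$$
\mathbf E_\pi(f\varphi)\le\big[\mathbf E\{\mathbf E(f\mid Y)\}^2\big]^{1/2}\|\varphi\|+\sqrt s\,\|f\|\,\|\nabla\varphi\|.
$$
Such comparisons with the Gaussian channel appear in Klartag and Lehec (2022). It follows that
$$
\mathcal R_T(f)\le\mathbf E\{f(X)f(X')\}+a\|f\|^2. \tag{8}
$$

Let $F:\mathbb R^d\to\ell^2$ be a feature map for the Gaussian kernel, so that
$$
\langle F(x),F(x')\rangle=\exp\{-|x-x'|^2/(2\varrho^2)\}.
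$$
Sum (8) over the components of $F$. Since $s\,k(s)\ge aT\,k(T)$, Lemma 4 gives
$$
\mathcal R_T(F)\le Ca+e^{-1/(16a)}+a\le Ca .
$$
Lemma 2 now yields $\mathbf E|\bar F_n|^2\le Ca$.

On the other hand, $n^{-2}\sum_{i,j}|X_i-X_j|^2=2ds_n^2$. By Jensen's inequality,
$$
|\bar F_n|^2=\frac1{n^2}\sum_{i,j=1}^n\exp\Big\{-\frac{|X_i-X_j|^2}{2\varrho^2}\Big\}\ge\exp(-ds_n^2/\varrho^2).
$$
Markov's inequality gives $\Pr(ds_n^2\le\varrho^2)\le C_0a$ for a universal $C_0\ge1$. Choose $a=\alpha/C_0$. With probability at least $1-\alpha$,
$$
U_n=\frac1{\varepsilon n}+\frac{s_n^2}T\ge\frac1{\varepsilon n}+a^2\eta\,\frac{k(T)}d\ge a^2\eta\,u_n .
$$
Since $a^2\eta\le a/2$, the constant $c_\alpha=a^2e^{-1/a}$ works in both cases. ∎

### B.6 Proofs of Theorem 1 and Corollary 1

*Part (a).* By Theorem 2 and Markov's inequality, $e_n(g)\le2C\omega(u_n)/\alpha$ with probability at least $1-\alpha/2$. By Theorem 3, $u_n\le U_n/c_{\alpha/2}$ with probability at least $1-\alpha/2$. On the intersection of these events, (1) gives the claim.

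*Part (b).* Theorem 3 with $\alpha=1/2$ gives $\mathbf EU_n\ge cu_n$. Apply Theorem 2 and (1).

*Part (c).* Let $x_j$ be the coordinate along the $j$th eigenvector of $\Lambda$. Since $1-z^i\le i(1-z)$ on $[0,1]$,
$$
\tfrac12\mathbf E\{x_j(X_{i+1})-x_j(X_1)\}^2\le\min(\lambda_j,\,i\Delta^2).
$$
Hence
$$
d\,\mathbf Es_n^2\le\sum_j\min(\lambda_j,n\Delta^2)\le2n\Delta^2k(n\Delta^2),
$$
and so
$$
\mathbf EU_n\le\frac1{\varepsilon n}+\frac{2\Delta^2}{\varepsilon\delta^2}\,\frac{k(n\Delta^2)}d .
$$
The lower bound in Theorem 2 gives (c).

*The strongly log-concave case.* Apply Lemma 3 to $g/\sqrt\kappa$ with $H=\Lambda^{-1}/\kappa$. This gives
$$
\mathcal R_T(g-\mathbf E_\pi g)\le\kappa\sum_j\frac{\kappa\lambda_j}{\kappa\lambda_j+T}\le\kappa^2k(T).
$$
Use this bound in place of Proposition 1 in (6), and repeat the proofs of (a) and (b). ∎

*Proof of Corollary 1.* Since $k(T)\le\operatorname{tr}\Lambda/T$, inequality (6) gives, for every $n$,
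$$
n\,\mathbf Ee_n(g_0)\le\frac C\varepsilon\big\{1+(1+\log d)^\beta\,\bar\lambda/\delta^2\big\}.
$$
We have $nv_n(z)\to(1+z)/(1-z)$. By Fatou's lemma for the spectral measures, $\Sigma$ is finite and $\operatorname{tr}(\Lambda^{-1}\Sigma)/d$ satisfies the same bound. The arithmetic–geometric mean inequality gives $(\det\Sigma/\det\Lambda)^{1/d}\le\operatorname{tr}(\Lambda^{-1}\Sigma)/d$, which completes the proof. ∎

## References

Andrieu, C., Lee, A., Power, S., and Wang, A. Q. (2024). Explicit convergence bounds for Metropolis Markov chains: isoperimetry, spectral gaps and profiles. *Annals of Applied Probability*, 34.

Banerjee, A. and Vats, D. (2024). Efficient multivariate initial sequence estimators for MCMC. arXiv:2406.15874.

Baxendale, P. H. (2005). Renewal theory and computable convergence rates for geometrically ergodic Markov chains. *Annals of Applied Probability*, 15.

Berg, S. and Song, H. (2023). Efficient shape-constrained inference for the autocovariance sequence from a reversible Markov chain. *Annals of Statistics*, 51.

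Bhatia, R. (1997). *Matrix Analysis*. Springer.

Biswas, N., Jacob, P. E., and Vanetti, P. (2019). Estimating convergence of Markov chains with L-lag couplings. *Advances in Neural Information Processing Systems*, 32.

Bizeul, P. (2025). The slicing problem via small ball estimates. arXiv:2501.06854.

Bobkov, S. and Madiman, M. (2011). The entropy per coordinate of a random vector is highly constrained under convexity conditions. *IEEE Transactions on Information Theory*, 57.

Brascamp, H. J. and Lieb, E. H. (1976). On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems. *Journal of Functional Analysis*, 22.

Dai, N. and Jones, G. L. (2017). Multivariate initial sequence estimators in Markov chain Monte Carlo. *Journal of Multivariate Analysis*, 159.

Eldan, R. (2013). Thin shell implies spectral gap up to polylog via a stochastic localization scheme. *Geometric and Functional Analysis*, 23.

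Geyer, C. J. (1992). Practical Markov chain Monte Carlo. *Statistical Science*, 7.

Gorham, J. and Mackey, L. (2015). Measuring sample quality with Stein's method. *Advances in Neural Information Processing Systems*, 28.

Guan, Q. (2024). A note on Bourgain's slicing problem. arXiv:2412.09075.

Hajłasz, P. (1996). Sobolev spaces on an arbitrary metric space. *Potential Analysis*, 5.

Klartag, B. (2023). Logarithmic bounds for isoperimetry and slices of convex sets. *Ars Inveniendi Analytica*.

Klartag, B. and Lehec, J. (2022). Bourgain's slicing problem and KLS isoperimetry up to polylog. *Geometric and Functional Analysis*, 32.

Klartag, B. and Lehec, J. (2025a). Affirmative resolution of Bourgain's slicing problem using Guan's bound. *Geometric and Functional Analysis*, 35.

Klartag, B. and Lehec, J. (2025b). Thin-shell bounds via parallel coupling. arXiv:2507.15495.

Kook, Y. and Zhang, M. S. (2024). Covariance estimation using Markov chain Monte Carlo. arXiv:2410.17147.

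Lee, Y. T., Shen, R., and Tian, K. (2021). Structured logconcave sampling with a restricted Gaussian oracle. *Conference on Learning Theory*.

Lee, Y. T. and Vempala, S. S. (2017). Eldan's stochastic localization and the KLS hyperplane conjecture: an improved lower bound for expansion. *Symposium on Foundations of Computer Science*.

Lovász, L. (1999). Hit-and-run mixes fast. *Mathematical Programming*, 86.

MacKay, D. J. C. (2003). *Information Theory, Inference, and Learning Algorithms*. Cambridge University Press.

Pengel, A., Yang, J., and Zhou, Z. (2024). Gaussian approximation and output analysis for high-dimensional MCMC. arXiv:2407.05492.

Vats, D., Flegal, J. M., and Jones, G. L. (2019). Multivariate output analysis for Markov chain Monte Carlo. *Biometrika*, 106.
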